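# A Weighted Bisection Method for Convex Simple Bilevel Optimization: Optimal Proximal Complexity, and Optimal Total Complexity for Self-Concordant Lower Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a composite convex function $f$ over the minimizers of a composite convex function $g=g_1+g_2$. The bisection method of Wang, Shi and Jiang (2024) pays for an accelerated run of length $N\approx\sqrt{L_{g_1}/\epsilon_g}$ at each of $\Lambda\approx\log(1/\epsilon_f)$ trial levels. Its authors ask whether this logarithmic factor can be removed. Using the same oracles, we give a deterministic method in which all trial levels share the work of one run. On every instance it needs $O(N+\Lambda)$ proximal calls and function values, and $O(N\log\Lambda+\Lambda)$ gradients. If $g_1$ is quadratic, self-concordant or a logistic loss, then the total number of operations is $O(N+\Lambda)$ plus a term independent of both tolerances. For equal tolerances this is $O(\epsilon^{-1/2})$, with no logarithmic factor. No Lagrange multiplier, error bound or strong convexity is assumed. A lower bound shows that the term $N$ is optimal among deterministic methods.

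## 1 INTRODUCTION

This paper concerns the simple bilevel problem

$$
({\rm P})\qquad \min_{x\in\mathbb R^n}\ f(x):=f_1(x)+f_2(x)\quad\text{s.t.}\quad x\in X_g^*:=\operatorname*{argmin}_{z\in\mathbb R^n}\ g(z):=g_1(z)+g_2(z).
$$

All four components are convex, and $f_1,g_1$ have Lipschitz gradients with constants $L_{f_1},L_{g_1}$. A typical use is to select a short or sparse vector among the many optimal fits of a regression model. Write $p^*$ for the optimal value of (P) and $g^*$ for the minimum of $g$. We seek an *$(\epsilon_f,\epsilon_g)$-optimal solution*, that is, a point $\hat x$ with

$$
f(\hat x)-p^*\le\epsilon_f,\qquad g(\hat x)-g^*\le\epsilon_g .
$$

Wang, Shi and Jiang (2024) search for $p^*$ by bisection. They test a level $c$ by running an accelerated proximal gradient (APG) method on $g_1+h_c$. Here $h_c:=g_2+\delta_c$, and $\delta_c$ is the indicator function of $\{f\le c\}$. An *operation* is a function value, a gradient or a proximal call. The proof of their Theorem 1 bounds the number of operations by

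$$
O\left(\sqrt{L_{f_1}/\epsilon_f}+\sqrt{L_{g_1}/\epsilon_g}\,\log(1/\epsilon_f)\right), \tag{1}
$$

with distances to solutions absorbed into the constant. They leave the removal of the logarithm to future work.

The difficulty is that the constraint $g\le g^*$ usually has no Lagrange multiplier, even for least squares. The value function $c\mapsto\min\{g(x):f(x)\le c\}$ can be almost flat over a long range. Many levels may then need a full-accuracy test.

### 1.1 Our Approach

We do not finish the test of one level before moving to another. A short APG run at a level $c$ yields one of two things:

- a point that helps to lower $g$, which is useful at every level above $c$;
- a halfspace that contains the solution if $c\ge p^*$, which is useful at every level below $c$.

We keep a weight and a small state for each level. The short run is made at a weighted median of the levels, starting from averages of their states. Either outcome then advances a constant fraction of the weight on average, so all levels are settled for the price of one.

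Let $R$ bound the distance from the starting point to a solution of (P). Put $N=R\sqrt{L_{g_1}/\epsilon_g}$, and let $\Lambda$ be the number of steps of ordinary bisection, defined in (4). Our results are as follows.

- **Every instance (Theorem 1).** The method uses $O(N+\Lambda)$ proximal calls and function values, in place of $O(N\Lambda)$. It uses $O(N\log\Lambda+\Lambda)$ gradients of $g_1$ and one gradient of $f_1$.
- **No logarithmic factor in any count (Theorem 3).** Suppose $g_1$ is close to a quadratic near one lower-level solution, with a constant $M$ (Assumption 2). Then the same method, without knowing $M$, uses $O(N+\Lambda+M^2L_{g_1}R^2)$ operations in total. This covers quadratics ($M=0$), self-concordant functions, and all the motivating examples and experiments of Wang et al. It puts no further condition on $f$ or $g_2$.
- **Optimality (Theorem 2).** Every deterministic method needs $\Omega(N)$ calls to the oracles for $g_2$ and $h_c$, even when $g_1$ is a known quadratic.
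- **Quasiconvex upper level (Corollary 1).** The leading term $O(N)$ of Theorem 3 persists when $f$ is only quasiconvex.

**Table 1.** Dependence on $\epsilon=\epsilon_f=\epsilon_g$. The first two methods use different oracles from the others.

| Method | Setting | Gradients of $g_1$ | Other operations |
|---|---|---|---|
| FC-BiO (Zhang et al., 2024) | smooth, compact domain | $\epsilon^{-1/2}\log\frac1\epsilon$ | $\epsilon^{-1/2}\log\frac1\epsilon$ |
| BiVFA (Jiang et al., 2024) | composite, prox of $g_2+tf_2$ | $\epsilon^{-1/2}\log^3\frac1\epsilon$ | $\epsilon^{-1/2}\log^3\frac1\epsilon$ |
| Bisec-BiO (Wang et al., 2024) | composite, prox of $h_c$ | $\epsilon^{-1/2}\log\frac1\epsilon$ | $\epsilon^{-1/2}\log\frac1\epsilon$ |
| **Theorem 1** | composite, prox of $h_c$ | $\epsilon^{-1/2}\log\log\frac1\epsilon$ | $\epsilon^{-1/2}$ |
| **Theorem 3** | the same, with Assumption 2 | $\epsilon^{-1/2}$ | $\epsilon^{-1/2}$ |

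### 1.2 Related Work

Early rates for (P) controlled only the lower level (Beck and Sabach, 2014; Sabach and Shtern, 2017). Rates for both levels were given by Doron and Shtern (2023), Jiang et al. (2023) and Cao et al. (2024), among others. Regularization reaches $O(\epsilon^{-1/2})$ under weak sharp minima (Samadi et al., 2023). Under a Hölderian error bound of order $r>1$ it gives $O(\epsilon^{-r/2})$ (Chen et al., 2024), improved to $\tilde O(\epsilon^{-(2r-1)/(2r)})$ by Song et al. (2026).

The closest works are the root-finding methods of Wang et al. (2024), Zhang et al. (2024) and Jiang et al. (2024). Like the level-set methods of Beck et al. (2012) and Aravkin et al. (2019), they solve one subproblem per level and lose logarithmic factors. The log-free bounds of Zhang and Lan (2022) and Deng et al. (2024) for function-constrained problems depend on a Lagrange multiplier or require the optimal value.

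Several of our ingredients are known:

- Reducing a gap in stages by projecting onto cuts comes from level methods (Lemaréchal et al., 1995; Lan, 2015; Deng et al., 2024).
- The contracted objective (6) is of the kind used by Doikov and Nesterov (2020).
- Weighted medians are standard in noisy binary search (Horstein, 1963; Karp and Kleinberg, 2007), as is holding the query fixed for an epoch (Dereniowski et al., 2021).
- Averaging over only the hypotheses that a step concerns follows the specialists of Freund et al. (1997).
- Searching on a geometric scale is an old device (Hassin, 1992).

What we add is the transfer of one APG run to many levels (Lemma 2), and the proof that one gradient per step suffices for this transfer under Assumption 2 (Proposition 1).

## 2 PRELIMINARIES

Let $\varphi=\varphi_1+\varphi_2$, where $\varphi_1$ is convex with $L_\varphi$-Lipschitz gradient and $\varphi_2$ is proper, closed and convex.

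**Definition 1.** The oracle $(v,z)=\mathrm{APG}(\varphi,L_\varphi,z^0,k)$ performs $k\ge1$ steps of FISTA from $z^0$, in the form given in Appendix A. It returns the last iterate $v$ and the last auxiliary point $z$. It uses $k$ gradients of $\varphi_1$ and $k$ proximal calls for $\varphi_2$.

We need the usual FISTA estimate at points that need not be minimizers.

**Lemma 1.** If $(v,z)=\mathrm{APG}(\varphi,L_\varphi,z^0,k)$, then every $u$ with $\varphi(u)\le\varphi(v)$ satisfies

$$
\frac{(k+1)^2}{2L_\varphi}\big(\varphi(v)-\varphi(u)\big)+\|z-u\|^2\le\|z^0-u\|^2. \tag{2}
$$

### 2.1 Assumptions

**Assumption 1.**

(i) The functions $f_1,g_1:\mathbb R^n\to\mathbb R$ are convex and differentiable. The gradient $\nabla g_1$ is Lipschitz with a known constant $L:=L_{g_1}>0$.

(ii) The functions $f_2,g_2$ are proper, closed and convex, and $f$ is finite on $\operatorname{dom}g$.

(iii) Problem (P) has a solution $x^*$. We are given $x^0$ and $R>0$ with $\|x^0-x^*\|\le R$.

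(iv) For $t>0$ and $c\in\mathbb R$, the proximal mappings of $tf_2$, $tg_2$ and $th_c$ are available. If $h_c\equiv+\infty$, the oracle reports this.

**Remark 1.** This is the setting of Wang et al., with the tacit requirements of their algorithm written out. Their initial upper bound must be finite, and their subproblems must be feasible or be recognized as infeasible. Their APG runs also need a bound on the distance to a solution of each subproblem, as Zhang et al. (2024) note. We need such a bound only for $x^*$. We do not need $f$ to be bounded below.

## 3 MAIN ALGORITHM AND CONVERGENCE ANALYSIS

### 3.1 Weighted Bisection Method

Put $N=R\sqrt{L/\epsilon_g}$. Let $\tilde x_g$ be the first output of $\mathrm{APG}(g,L,x^0,\lceil 2N\rceil)$, and define

$$
\tilde g=g(\tilde x_g),\qquad G(x)=g(x)-\tilde g .
$$

Lemma 1 with $u=x^*$ gives

$$
0\le\tilde g-g^*\le\epsilon_g/2,\qquad G(x^*)\le0. \tag{3}
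$$

Next let $y=\operatorname{prox}_{f_2}(x^0)$ and $\xi=\nabla f_1(y)+x^0-y$. Since $\xi\in\partial f(y)$, the number $l_0=f(y)+\langle\xi,x^0-y\rangle-R\|\xi\|$ is at most $p^*$. Any other lower bound on $p^*$ may be used instead. Define

$$
\Delta=\max\{f(\tilde x_g)-l_0,\ \epsilon_f\},\qquad \Lambda=2+\lceil\log_2(\Delta/\epsilon_f)\rceil. \tag{4}
$$

**The search problem.** We are given $\rho>0$, levels $c_1<\dots<c_S$ with $S\ge2$ and $f(\tilde x_g)\le c_S$, and a point $x$ with $f(x)\le c_1$ and $G(x)\le\rho$. We want an index $s$ and a point $x'$ such that

$$
f(x')\le c_s,\qquad G(x')\le\rho/2,\qquad\text{and either } s=1\text{ or }c_{s-1}<p^*. \tag{5}
$$

Each level $s$ has a state $(x_s,z_s,b_s)$. The point $x_s$ is its current candidate. The point $z_s$ estimates $x^*$ under the hypothesis $c_s\ge p^*$. The number $b_s$ is the sum of the squared moves of $z_s$, in units of $R^2$.

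Level $s$ is *accepted* if $G(x_s)\le\rho/2$, *rejected* if $b_s>1$, and *open* otherwise. Its score and weight are

$$
\sigma_s=\frac{G(x_s)}{\rho}-b_s,\qquad 
w_s=\begin{cases}e^{\eta\sigma_s}&\text{if $s$ is open},\\0&\text{otherwise},\end{cases}
$$

where $\eta=1+\ln S$. Let $W=\sum_s w_s$ and $\theta=\eta^{-2}$.

Given a pivot $j$, let $(\lambda_s)_{s\ge j}$ and $(\mu_s)_{s\le j}$ be the weights normalized to sum to one on each side. Put

$$
\bar x=\sum_{s\ge j}\lambda_sx_s,\qquad \bar z=\sum_{s\le j}\mu_sz_s .
$$

For any point $x$ define

$$
\psi_x(v)=\frac{g_1((1-\theta)x+\theta v)-(1-\theta)g_1(x)}{\theta}. \tag{6}
$$

This function is convex, has a $\theta L$-Lipschitz gradient, and satisfies $\psi_x\le g_1$. A round uses the two objectives

$$
\varphi=\sum_{s\ge j}\lambda_s\psi_{x_s}+h_{c_j}-\tilde g,\qquad
\hat\varphi=\psi_{\bar x}+h_{c_j}-\tilde g. \tag{7}
$$

The first measures the average effect of moving all the candidates toward $v$. The second is a surrogate that needs only one gradient of $g_1$ per step. We try the surrogate first.

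**Algorithm 1: Search$(x,\rho,c_1,\dots,c_S)$**

1. Set $k=\lceil4\theta R\sqrt{L/\rho}\,\rceil$ and $W_{\rm ref}=+\infty$. Give each level $s<S$ the state $(x,x^0,0)$. Give level $S$ the state $(\tilde x_g,x^0,0)$.
2. While some level is open, perform the following *round*.
   - **(a) Pivot.** If $W<\frac34W_{\rm ref}$, let $j$ be the least index with $\sum_{s\le j}w_s\ge W/2$, and set $W_{\rm ref}=W$. Otherwise keep $j$.
   - **(b) Short run.** If $h_{c_j}\equiv+\infty$, set $b_s=+\infty$ for all open $s\le j$ and end the round. Otherwise compute $(v,z)=\mathrm{APG}(\hat\varphi,\theta L,\bar z,k)$.
   - **(c) Fallback.** If $\hat\varphi(v)\le\rho/8$ and $\varphi(v)>\rho/4$, replace $(v,z)$ by $\mathrm{APG}(\varphi,\theta L,\bar z,k)$.
   - **(d) Descent.** If $\varphi(v)\le\rho/4$, then for each open $s\ge j$ replace $x_s$ by $x_s^+=(1-\theta)x_s+\theta v$ whenever this lowers $G(x_s)$.
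   - **(e) Cut.** If instead $\varphi(v)>\rho/4$, let
   $$H=\{u:\ \|z-u\|^2+\theta R^2\le\|\bar z-u\|^2\}.$$
   This set is a halfspace or is empty. For each open $s\le j$, add $\operatorname{dist}(z_s,H)^2/R^2$ to $b_s$ and replace $z_s$ by its projection onto $H$. If $H$ is empty, set these $b_s$ to $+\infty$ instead.
3. Return the least accepted index $s$ and $x'=x_s$.

**Lemma 2.** Under Assumption 1, Algorithm 1 stops after at most $134\eta^2$ rounds, and its output satisfies (5). With $N_\rho=R\sqrt{L/\rho}$, it uses $O(N_\rho+\eta^3)$ proximal calls and function values, and $O(\eta N_\rho+\eta^3)$ gradients of $g_1$. If the fallback run is never made, it uses $O(N_\rho+\eta^2)$ gradients.

The main algorithm calls the search on a geometric grid of levels, for decreasing values of $\rho$.

**Algorithm 2: Weighted bisection for (P)**

1. Compute $\tilde x_g$, $l_0$ and $\Lambda$. Set $x=\tilde x_g$, $l=l_0$ and $\rho=LR^2/2$.
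2. While $f(x)-l>\epsilon_f$:
   - Let $c=(l+f(x))/2$. If $h_c$ is proper, let $v$ be the first output of $\mathrm{APG}(g_1+h_c,L,x^0,1)$.
   - If $h_c$ is proper and $G(v)\le\rho$, set $x=v$. Otherwise set $l=c$.
3. While $\rho>\epsilon_g/2$, perform the following *stage*:
   - Put $c_s=l+2^{s-1}\epsilon_f$ for $s=1,\dots,\Lambda$, and compute $(s,x')=\text{Search}(x,\rho,c_1,\dots,c_\Lambda)$.
   - Set $x=(x+x')/2$ and $\rho=3\rho/4$. If $s>1$, set $l=c_{s-1}$.
4. Return $\hat x=x$.

### 3.2 Convergence Analysis under Assumption 1

In the theorems below, all constants hidden in $O(\cdot)$ are absolute. The proofs are in Appendix C.

**Theorem 1.** Under Assumption 1, Algorithm 2 returns an $(\epsilon_f,\epsilon_g)$-optimal solution of (P). It uses

$$
O\left(R\sqrt{L_{g_1}/\epsilon_g}+\Lambda\right)
$$

proximal calls and function values, one gradient of $f_1$, and $O\big(R\sqrt{L_{g_1}/\epsilon_g}\,\log\Lambda+\Lambda\big)$ gradients of $g_1$.

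Compared with (1), the logarithm becomes additive for every operation except $\nabla g_1$. For $\nabla g_1$ the factor becomes a double logarithm. The term in $L_{f_1}$ also disappears, a possibility that Wang et al. mention in their Remark 3.

The leading term in the first count cannot be improved.

**Theorem 2.** Let $L,R>0$ and let $k\ge0$ be an integer. Consider a deterministic algorithm that makes at most $k$ calls in total to the value and proximal oracles of $g_2$ and $h_c$. There is an instance in dimension $6k+10$ that satisfies Assumption 1 and on which the output obeys

$$
g(\hat x)-g^*\ge\frac{LR^2}{32(k+2)^2}.
$$

In this instance $f=0$, and $g_1$ is a quadratic fully known to the algorithm. Hence accuracy $\epsilon_g$ requires at least $N/\sqrt{32}-2$ such calls in the worst case.

**Remark 2.** Appendix A shows that $\|\tilde x_g-x^*\|\le R$. So if $f$ is real-valued, $\Delta$ stays bounded as the tolerances tend to zero, and $\Lambda=O(\log(1/\epsilon_f))$ for fixed data.

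## 4 CONVERGENCE ANALYSIS UNDER OTHER ASSUMPTIONS

The factor $\log\Lambda$ in Theorem 1 comes only from the fallback. We now give a condition under which the fallback costs a lower-order amount, and then relax the convexity of $f$.

### 4.1 Convergence Analysis under a Local Quadratic Approximation

For a positive semidefinite matrix $Q$, write $\|d\|_Q=\sqrt{d^\top Qd}$.

**Assumption 2.** There are $x^\circ\in X_g^*$, $Q\succeq0$ and $M\ge0$ such that

$$
\left|g_1(x^\circ+d)-g_1(x^\circ)-\langle\nabla g_1(x^\circ),d\rangle-\tfrac12\|d\|_Q^2\right|\le M\|d\|_Q^3
\quad\text{whenever } M\|d\|_Q\le\tfrac14 .
$$

The matrix $Q$ may be singular, and its nonzero eigenvalues may be arbitrarily small. The algorithm does not use $x^\circ$, $Q$ or $M$. Appendix B verifies the assumption for quadratic, self-concordant and logistic losses.

**Proposition 1.** Suppose Assumptions 1 and 2 hold, $\rho>\epsilon_g/2$, and $M\sqrt\rho\le\theta/6480$. Then Algorithm 1 never makes the fallback run.

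The reason is that moving all candidates toward one point shrinks their spread. For a quadratic, this also shrinks the gap in Jensen's inequality. Progress at the average candidate then implies progress on average.

**Theorem 3.** Under Assumptions 1 and 2, Algorithm 2 returns an $(\epsilon_f,\epsilon_g)$-optimal solution of (P) after

$$
T=O\left(R\sqrt{L_{g_1}/\epsilon_g}+\Lambda+M^2L_{g_1}R^2\right)
$$

operations in total, counting all function values, gradients and proximal calls.

The last term does not depend on the tolerances, and it vanishes for quadratic $g_1$. The instance in Theorem 2 has $M=0$. Theorem 3 is therefore optimal up to an absolute constant, among deterministic dimension-free bounds, whenever $N\ge\Lambda+M^2LR^2$. For real-valued $f$ and $\epsilon_f=\epsilon_g=\epsilon$, this holds for all small $\epsilon$.

### 4.2 Convergence Analysis under a Quasiconvex Upper Level

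Algorithm 1 uses the convexity of $f$ only through its sublevel sets. This allows a weaker assumption at an additive cost.

**Corollary 1.** In Assumption 1, replace the conditions on $f_1,f_2$ by the following: $f$ has closed convex sublevel sets, $f$ is finite on $\operatorname{dom}g$, and a number $l_0\le p^*$ is given. If Assumption 2 holds, an $(\epsilon_f,\epsilon_g)$-optimal solution can be found with $O(N+\Lambda^6+M^2LR^2)$ operations.

## 5 CONCLUSION

Sharing short accelerated runs among the trial levels turns the logarithmic factor of bisection into an additive term. This holds for proximal calls and function values on every instance. It holds for all operations under Assumption 2, which answers the question of Wang et al. for a class containing all their examples.

Without Assumption 2, our gradient count keeps the factor $\log\Lambda$. We do not claim that this factor or the additive terms are sharp. The absolute constants are large, and we report no numerical experiments.

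## A FISTA AND ITS CONVERGENCE ESTIMATE

Set $t_0=0$ and $v^0=z^0$. For $i=1,\dots,k$ compute

$$
t_i=\frac{1+\sqrt{1+4t_{i-1}^2}}2,\qquad y^i=\Big(1-\frac1{t_i}\Big)v^{i-1}+\frac{z^{i-1}}{t_i},
$$

$$
v^i=\operatorname{prox}_{\varphi_2/L_\varphi}\big(y^i-\nabla\varphi_1(y^i)/L_\varphi\big),\qquad z^i=t_iv^i-(t_i-1)v^{i-1}.
$$

The oracle returns $(v^k,z^k)$. Note that $t_1=1$, $t_i^2-t_i=t_{i-1}^2$ and $t_k\ge(k+1)/2$.

*Proof of Lemma 1.* We follow Beck and Teboulle (2009). Their Lemma 2.3, rearranged, states that for every point $q$,

$$
\varphi(v^i)\le\varphi(q)+\frac{L_\varphi}2\big(\|y^i-q\|^2-\|v^i-q\|^2\big).
$$

Take $q=(1-1/t_i)v^{i-1}+u/t_i$. Then $y^i-q=(z^{i-1}-u)/t_i$ and $v^i-q=(z^i-u)/t_i$. Convexity of $\varphi$ gives

$$
t_i^2\big(\varphi(v^i)-\varphi(u)\big)\le t_{i-1}^2\big(\varphi(v^{i-1})-\varphi(u)\big)+\frac{L_\varphi}2\big(\|z^{i-1}-u\|^2-\|z^i-u\|^2\big).
$$

For $i=1$ we have $q=u$, and the first term on the right is absent. Summing over $i$ and using $t_k\ge(k+1)/2$ gives (2). ∎

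If $u$ minimizes $\varphi$, then (2) places every $z^i$ within distance $\|z^0-u\|$ of $u$. The same holds for $v^i$, which is a convex combination of $v^{i-1}$ and $z^i$.

## B EXAMPLES SATISFYING ASSUMPTION 2

**Example 1 (least squares).** If $g_1$ is a convex quadratic, take $Q=\nabla^2g_1$ and $M=0$.

**Example 2 (self-concordant functions).** Suppose $g_1\in C^3$ and

$$
|D^3g_1(x)[d,d,d]|\le2M\big(D^2g_1(x)[d,d]\big)^{3/2}\quad\text{for all }x,d.
$$

Take any $x^\circ\in X_g^*$ and $Q=\nabla^2g_1(x^\circ)$. Let $\phi(t)=g_1(x^\circ+td)$ and $a=\|d\|_Q$, where $Ma\le1/4$. For $\tau>0$ the function $(\phi''+\tau)^{-1/2}$ is $M$-Lipschitz. Letting $\tau\downarrow0$ gives

$$
\frac{a^2}{(1+Mat)^2}\le\phi''(t)\le\frac{a^2}{(1-Mat)^2}\qquad(0\le t\le1).
$$

Hence $|\phi''(t)-a^2|\le4Ma^3t$. The Taylor remainder is at most $\int_0^1 4Ma^3t(1-t)\,dt\le Ma^3$, as required.

**Example 3 (logistic regression and other linear models).** Let $g_1(x)=\ell(Ax)$ for an arbitrary matrix $A$, and let $x^\circ\in X_g^*$. Suppose $\nabla^2\ell(Ax^\circ)\succeq\kappa I$ with $\kappa>0$. Suppose also that $\ell$ is $C^3$, with $\|D^3\ell\|\le B$, on the ball of radius $\tau$ about $Ax^\circ$.

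With $Q=A^\top\nabla^2\ell(Ax^\circ)A$ we have $\|Ad\|\le\|d\|_Q/\sqrt\kappa$. Taylor's theorem then gives Assumption 2 with

$$
M=\max\left\{\frac{B}{6\kappa^{3/2}},\ \frac1{4\tau\sqrt\kappa}\right\}.
$$

The logistic loss $\ell(y)=\frac1m\sum_{i=1}^m\log(1+e^{-\beta_iy_i})$ with $\beta_i=\pm1$ is smooth and has a positive definite Hessian everywhere, so it qualifies.

## C PROOFS OF THE MAIN RESULTS

### C.1 Proof of Lemma 2

*Step 1: cuts are valid.* Suppose $c_j\ge p^*$. Then $h_{c_j}(x^*)=g_2(x^*)$, so $h_{c_j}$ is proper. Since $\psi_x\le g_1$, both objectives in (7) are at most $G(x^*)\le0$ at $x^*$.

Suppose step (e) is executed. Either the last APG run was on $\hat\varphi$ and $\hat\varphi(v)>\rho/8$, or it was on $\varphi$ and $\varphi(v)>\rho/4$. In both cases, Lemma 1 and the choice of $k$ give

$$
\|\bar z-x^*\|^2-\|z-x^*\|^2\ge\frac{(k+1)^2}{2\theta L}\cdot\frac\rho8\ge\theta R^2 .
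$$

Thus $x^*\in H$.

*Step 2: correctness.* We claim that, throughout the search,

$$
f(x_s)\le c_s,\qquad G(x_s)\le\rho,\qquad\text{and}\qquad \|z_s-x^*\|^2+R^2b_s\le R^2\ \text{ if } c_s\ge p^*. \tag{8}
$$

These relations hold initially. Step (d) preserves the first two, because $f(v)\le c_j\le c_s$ and $G(x_s)$ never increases.

For the third, suppose $s\le j$ and $c_s\ge p^*$. Then $c_j\ge p^*$. By Step 1, level $s$ is not rejected in (b), and any set $H$ formed in (e) contains $x^*$. The projection $P_H$ satisfies

$$
\|P_Hz_s-x^*\|^2+\operatorname{dist}(z_s,H)^2\le\|z_s-x^*\|^2,
$$

which preserves the third relation.

By (8), every rejected level has $c_s<p^*$. Level $S$ is accepted from the start. At termination no level is open, so every level below the least accepted one is rejected. This proves (5).

*Step 3: progress in one round.* Scores and weights never increase. When the pivot is chosen, each of the sets $\{s\le j\}$ and $\{s\ge j\}$ has weight at least $W_{\rm ref}/2$. While the pivot is kept, the total weight lost is at most $W_{\rm ref}/4$. So in every round both sets have weight at least $W/4$. In particular, $\lambda$ and $\mu$ are well defined.

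Let $\gamma_s\in[0,+\infty]$ be the decrease of $\sigma_s$ in the round. By (6) and the convexity of $g_2$, for $x,v\in\operatorname{dom}g$,

$$
G((1-\theta)x+\theta v)\le(1-\theta)G(x)+\theta\big(\psi_x(v)+g_2(v)-\tilde g\big). \tag{9}
$$

Open levels have $G(x_s)>\rho/2$. In a descent round, (9) therefore gives

$$
\sum_{s\ge j}\lambda_s\gamma_s\ge\frac1\rho\sum_{s\ge j}\lambda_s\big(G(x_s)-G(x_s^+)\big)
\ge\frac\theta\rho\Big(\sum_{s\ge j}\lambda_sG(x_s)-\varphi(v)\Big)\ge\frac\theta4 .
$$

In a cut round with $H\neq\emptyset$, every $u\in H$ has $\|\bar z-u\|^2\ge\theta R^2$. The squared distance to $H$ is convex, so

$$
\sum_{s\le j}\mu_s\gamma_s=\frac1{R^2}\sum_{s\le j}\mu_s\operatorname{dist}(z_s,H)^2\ge\frac{\operatorname{dist}(\bar z,H)^2}{R^2}\ge\theta .
$$

In all remaining rounds, some open level has $\gamma_s=+\infty$. Hence in every round

$$
\sum_{s\text{ open}}w_s\gamma_s\ge\theta W/16. \tag{10}
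$$

*Step 4: counting pivots and states.* An open level has $-1/2<\sigma_s\le1$. At the start of any round, therefore,

$$
e^{-\eta/2}<W\le Se^\eta\le e^{2\eta}. \tag{11}
$$

Between consecutive choices of the pivot, $W$ is multiplied by less than $3/4$. The pivot is thus chosen at most $1+\frac{5\eta/2}{\ln(4/3)}\le10\eta$ times.

Partition $\{1,\dots,S-1\}$ into *cells*: the singletons of all pivots ever chosen, and the maximal intervals containing no pivot. There are at most $21\eta$ cells. Levels in one cell start in the same state and receive the same updates, so they always have the same state.

*Step 5: counting rounds.* Call a round *regular* if $\gamma_s\le1/\eta$ for all $s$. For $t\in[0,1]$ we have $e^{-t}\le1-t/2$. By (10), the total weight after a regular round is at most

$$
\sum_sw_s\Big(1-\frac{\eta\gamma_s}2\Big)\le W\Big(1-\frac{\eta\theta}{32}\Big)=W\Big(1-\frac1{32\eta}\Big).
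$$

By (11), there are at most $1+80\eta^2\le81\eta^2$ regular rounds.

In any other round, the score of some cell drops by more than $1/\eta$. A score starts at no more than $1$ and exceeds $-1/2$ before each of its updates. So this happens at most $1+3\eta/2\le5\eta/2$ times per cell. There are therefore at most $53\eta^2$ such rounds, and at most $134\eta^2$ rounds in all.

*Step 6: cost.* Store one state for each cell determined by the pivots chosen so far. A round then needs at most $2k$ proximal calls and $O(\eta)$ function values. Step (b) needs $k$ gradients of $g_1$, and the fallback needs at most $21\eta k$. Since $k\le4N_\rho/\eta^2+1$, multiplying by $134\eta^2$ gives the stated bounds. ∎

### C.2 Proof of Theorem 1

We show that the relations

$$
l_0\le l\le p^*,\qquad f(x)\le l+\epsilon_f,\qquad G(x)\le\rho \tag{12}
$$

hold after step 2 of Algorithm 2 and after every stage.

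In step 2, suppose $c\ge p^*$. Then $h_c$ is proper, and Lemma 1 with $k=1$ gives $G(v)\le G(x^*)+LR^2/2\le\rho$. So $l$ is raised to $c$ only when $c<p^*$. Each pass at least halves $f(x)-l$. Step 2 therefore ends within $\Lambda$ passes of $O(1)$ operations each, and (12) then holds.

At the start of a stage, (12) gives $f(x)\le c_1$ and $c_\Lambda\ge l_0+\Delta\ge f(\tilde x_g)$. Thus Lemma 2 applies with $S=\Lambda$. By convexity and (5),

$$
G\Big(\frac{x+x'}2\Big)\le\frac{3\rho}4,\qquad f\Big(\frac{x+x'}2\Big)\le\frac{c_1+c_s}2 .
$$

If $s=1$, the last bound equals $l+\epsilon_f$. If $s>1$, it equals $c_{s-1}+\epsilon_f/2$, and $l<c_{s-1}<p^*$. In both cases (12) is preserved.

At termination $\rho\le\epsilon_g/2$. Then (3) and (12) give $f(\hat x)\le p^*+\epsilon_f$ and $g(\hat x)\le g^*+\epsilon_g$.

It remains to count operations. The stages use the values $\rho=(3/4)^iLR^2/2$ that exceed $\epsilon_g/2$. Their number is $J=O(\log(2+N))$, and

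$$
\sum_{\text{stages}}N_\rho\le\frac{\sqrt2\,N}{1-\sqrt{3/4}}\le11N .
$$

Since $\eta=1+\ln\Lambda$ and $\Lambda\ge2$,

$$
J\eta^3\le J^2+\eta^6=O(N+\Lambda). \tag{13}
$$

Steps 1 and 2 cost $O(N+\Lambda)$ operations, including the only gradient of $f_1$. Summing Lemma 2 over the stages gives $O(N+\Lambda)$ proximal calls and function values, and $O(\eta N+\Lambda)$ gradients of $g_1$. ∎

### C.3 Proof of Theorem 2

We use the quadratic chain of Nesterov (2018, Section 2.1.2), split between two functions in the manner of Woodworth and Srebro (2016).

Put $K=k+1$, $m=2K+1$ and $\tau=R/\sqrt m$. Write $\mathbb R^{6k+10}=E_1\oplus E_2$ as an orthogonal sum of two fixed spaces of dimension $3K+2$. Let $\Pi$ be the projection onto $E_2$.

Take orthonormal vectors $a_0,\dots,a_m\in E_1$ and $e_0,\dots,e_m\in E_2$. The vectors $a_0,e_0$ are fixed in advance, and the rest are chosen below. The vectors

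$$
\omega_i=\tfrac12(a_{i-1}+a_i-e_{i-1}+e_i),\qquad i=1,\dots,m,
$$

are orthonormal. Let $U$ be their span, and let $g_2$ be the indicator function of $U$. Set

$$
f_1=f_2=0,\qquad x^0=0,\qquad g_1(x)=\frac L2\Big\|\Pi x+\frac\tau2e_0\Big\|^2 .
$$

For $x=\sum_it_i\omega_i$, with the conventions $t_0=\tau$ and $t_{m+1}=0$,

$$
g(x)=\frac L8\sum_{i=0}^m(t_i-t_{i+1})^2 .
$$

The minimum is $g^*=L\tau^2/(8(m+1))$, attained at $t_i=\tau(1-\frac i{m+1})$. This minimizer has norm at most $\tau\sqrt m=R$.

Let $q_1,\dots,q_k$ be the query points, padded if necessary, and let $q_K=\hat x$. When $q_i$ is announced, choose $a_i$ and $e_i$ orthogonal to $q_1,\dots,q_i$ and to the vectors already chosen. At the end, choose the remaining vectors orthogonal to all the $q_i$. The dimension $3K+2=(m+1)+K$ allows these choices.

Then $q_i\perp\omega_p$ for all $p>i$. So the projection of $q_i$ onto $U$ depends only on vectors that are fixed when the query is answered. This projection determines every oracle answer, because $h_c=g_2$ for $c\ge0$ and $h_c\equiv+\infty$ for $c<0$. The answers are therefore consistent with the final instance.

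If $\hat x\notin U$, then $g(\hat x)=+\infty$. Otherwise its coefficient $t_{K+1}$ is zero, and the Cauchy–Schwarz inequality gives $g(\hat x)\ge L\tau^2/(8(K+1))$. Hence

$$
g(\hat x)-g^*\ge\frac{L\tau^2}{16(K+1)}\ge\frac{LR^2}{32(k+2)^2}.\qquad∎
$$

### C.4 Proof of Proposition 1

Write $|x|=\|x-x^\circ\|_Q$ and

$$
D(x)=g_1(x)-g_1(x^\circ)-\langle\nabla g_1(x^\circ),x-x^\circ\rangle .
$$

The function $D$ is convex and nonnegative, and $D(x^\circ)=0$. Since $-\nabla g_1(x^\circ)\in\partial g_2(x^\circ)$, we also have $D(x)\le g(x)-g^*$.

We first show that

$$
G(x)\le\rho\quad\Longrightarrow\quad|x|\le3\sqrt\rho. \tag{14}
$$

If $G(x)\le\rho$, then $D(x)\le\rho+\epsilon_g/2<2\rho$ by (3). Suppose $|x|>3\sqrt\rho$, and take $y$ on the segment from $x^\circ$ to $x$ with $|y|=3\sqrt\rho$. Then $M|y|\le1/4$, so Assumption 2 gives $D(y)\ge|y|^2/4=9\rho/4$. But $D(y)\le D(x)$ by convexity, which is a contradiction.

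Now suppose that step (b) returns $v$ with $\hat\varphi(v)\le\rho/8$. Put $\bar x^+=(1-\theta)\bar x+\theta v$. By (8) and convexity, $G(x_s)\le\rho$ and $G(\bar x)\le\rho$. By (9), $G(\bar x^+)\le\rho$ as well. So (14) bounds $|x_s|$, $|\bar x|$ and $|\bar x^+|$ by $3\sqrt\rho$. The identity

$$
x_s^+-\bar x^+=(1-\theta)(x_s-\bar x) \tag{15}
$$

then gives $|x_s^+|\le9\sqrt\rho$. Assumption 2 applies at all these points.

Define

$$
\Gamma=\sum_{s\ge j}\lambda_sg_1(x_s)-g_1(\bar x),\qquad
\Gamma^+=\sum_{s\ge j}\lambda_sg_1(x_s^+)-g_1(\bar x^+),\qquad
V=\frac12\sum_{s\ge j}\lambda_s\|x_s-\bar x\|_Q^2 .
$$

If $g_1$ were replaced by its quadratic model, $\Gamma$ would equal $V$, and by (15) $\Gamma^+$ would equal $(1-\theta)^2V$. Including the remainders gives

$$
\Gamma\ge V-(27+27)M\rho^{3/2},\qquad \Gamma^+\le(1-\theta)^2V+(729+27)M\rho^{3/2}.
$$

By (6) and (7),

$$
\theta\big(\varphi(v)-\hat\varphi(v)\big)=\Gamma^+-(1-\theta)\Gamma\le810M\rho^{3/2}\le\frac{\theta\rho}8 .
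$$

Thus $\varphi(v)\le\rho/4$, and the fallback condition is false. ∎

### C.5 Proof of Theorem 3

By Lemma 2 and the proof of Theorem 1, the algorithm uses $O(N+\Lambda+J\eta^3)$ operations apart from the gradients in fallback runs. By Proposition 1, such runs occur only in stages with $M\sqrt\rho>\theta/6480$. This condition is equivalent to

$$
N_\rho<6480\,\eta^2MR\sqrt L .
$$

The numbers $N_\rho$ grow geometrically, so their sum over these stages is $O(\eta^2MR\sqrt L)$. By Lemma 2, these stages use $O(\eta^3MR\sqrt L+J\eta^3)$ gradients. Therefore

$$
T=O\big(N+\Lambda+J\eta^3+\eta^3MR\sqrt L\big)=O\big(N+\Lambda+\eta^6+M^2LR^2\big). \tag{16}
$$

The second equality uses $J\eta^3\le J^2+\eta^6$, as in (13), and $\eta^3MR\sqrt L\le\eta^6+M^2LR^2$. Finally, $\eta^6=O(\Lambda)$. ∎

### C.6 Proof of Corollary 1

Use the given $l_0$, and change the stages of Algorithm 2 as follows. Take the uniform grid $c_s=l+s\epsilon_f$ for $s=1,\dots,S$, where $S=1+\lceil\Delta/\epsilon_f\rceil$. After the search, set $x=x'$, $l=c_s-\epsilon_f$ and $\rho=3\rho/4$.

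The analysis of step 2 and the proofs of Lemma 2 and Proposition 1 need only that the sublevel sets of $f$ are closed and convex. By (5), the new $l$ is either the old $l$ or $c_{s-1}<p^*$. Also $f(x')\le c_s$ and $G(x')\le\rho/2$. Hence (12) is preserved, and the output is $(\epsilon_f,\epsilon_g)$-optimal.

The count (16) still holds, now with $\eta=1+\ln S=O(\Lambda)$. This gives the stated bound. ∎
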